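\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\tE}{\tilde E}
\newcommand{\Pd}{\Phi^\dag}

\title{A Short Proof of Model-Assisted Inference for Covariate-Specific Treatment Effects with High-dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate-specific treatment effects (CSTEs) describe how the effect of a treatment varies with a few selected covariates. Wu, Tan, Hu and Zhou showed that regularized calibrated estimation gives confidence intervals for CSTEs that remain valid in high dimensions under a misspecified outcome model. For discrete covariates and a linear outcome model, the intervals are doubly robust. We give a short, self-contained proof of both results, with the same assumptions and rates, including the convergence of the two lasso estimators that the original article quotes from earlier work. The argument consists of one union bound, one deterministic lemma applied twice, and a Taylor expansion. It uses no symmetrization, contraction or concentration inequality for suprema, and no compatibility condition for a sample matrix.
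\end{abstract}

\section{Introduction}

An average treatment effect can conceal large differences between subpopulations. Let $(Y^0,Y^1)$ be the potential outcomes under a binary treatment $T$, and let $Z$ be the covariates that define the subpopulations. These differences are described by the covariate-specific treatment effect (CSTE) $\tau(z)=E(Y^1-Y^0\mid Z=z)$. In an observational study, its estimation calls for a propensity score (PS) model and an outcome regression (OR) model, often in many more covariates than $Z$.

Several methods are available. \citet{AHL} studied inverse probability weighting with kernel smoothing, and \citet{FHLZ} treated augmented weighting in high dimensions when both nuisance functions are estimated consistently. \citet{WTHZ}, henceforth WTHZ, adapted the regularized calibrated estimation of \citet{TanA,TanB} to CSTEs. Their intervals are \emph{model-assisted}: only the PS model has to be correct. With discrete $Z$ and a linear OR model they are \emph{doubly robust}: either model may be wrong, provided the other is correct.

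The difficulty behind these results is that three dependent steps use the same sample. The fitted PS supplies the weights for the OR fit, and both fits enter the final average. WTHZ rely here on the analysis of \citet{TanA}, which in turn relies on \citet{TanB}. We review that analysis in Section \ref{sec-existing}.

In this article we prove the main results of WTHZ, their Theorems 2 and 3, directly from their assumptions. The results are theirs, and our contribution is the proof. We measure every error by a single quantity, a population quadratic form plus a multiple of the $L_1$ norm. This quantity controls the PS fit, the effect of the estimated weights on the OR fit, and the final remainder. A nonlinear link is handled by an elementary identity for the calibration residual, so the two theorems have one proof. Apart from the central limit theorem, the only result we quote is Hoeffding's inequality for sub-Gaussian variables.

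Section \ref{sec-background} gives the setup and reviews earlier proofs. Section \ref{sec-methods} describes the estimators and intervals, and Section \ref{sec-asymptotic} states the theorems. The proofs are in Section \ref{sec-proofs}, followed by a discussion in Section \ref{sec-discussion}.

\section{Background}\label{sec-background}

\subsection{Setup}

We observe $n$ independent copies of $(Y,T,X)$, where $X=(V^\top,Z^\top)^\top$ and $Y=TY^1+(1-T)Y^0$. We assume unconfoundedness, $T\perp Y^t\mid X$ for $t=0,1$, and overlap, $0<\pi^*(X)<1$ with $\pi^*(X)=P(T=1\mid X)$. Write $m_1^*(X)=E(Y\mid T=1,X)$, and let $\tE$ denote the sample average. As in WTHZ, the theory is stated for $\mu^1(z)=E(Y^1\mid Z=z)$. The results for $\mu^0(z)=E(Y^0\mid Z=z)$ follow by exchanging the treatment labels.

Let $\Pd(z)=(1,\Phi(z)^\top)^\top=(\phi_0(z),\dots,\phi_K(z))^\top$ be a fixed basis such that $\Gamma=E\{\Pd(Z)\Pd(Z)^\top\}$ is nonsingular, and put
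\[
\beta^*=\Gamma^{-1}E\{\Pd(Z)\mu^1(Z)\}.
\]
The target is $\Pd(z_0)^\top\beta^*$ at a given point $z_0$. It equals $\mu^1(z_0)$ under the marginal structural model $\mu^1(z)=\Pd(z)^\top\beta^*$, and is the best linear approximation otherwise.

The working PS and OR models are
\[
\pi(X;\gamma)=\{1+e^{-\gamma^\top f(X)}\}^{-1},\qquad m_1(X;\alpha)=\psi\{\alpha^\top g(X)\}.
\]
Here $\psi$ is an inverse link with $\psi'>0$, $f=(1,f_1,\dots,f_p)^\top$ with $p\ge1$, and
\begin{equation}\label{g}
g=(1,g_1,\dots,g_q)^\top=\{f^\top,(f\otimes\Phi)^\top\}^\top,
\end{equation}
with repeated interactions deleted. Thus $f$ is the initial segment of $g$, every product $\phi_kf_j$ is a coordinate of $g$, and $1+p\le1+q\le(1+K)(1+p)$.

\subsection{Existing proofs}\label{sec-existing}

\citet{TanB} obtains the rate of the PS estimator through a symmetrized Bregman divergence, after transferring compatibility to the sample Hessian. \citet{TanA} obtains the rate of the OR estimator by inverting a quadratic inequality that accounts for the estimated weights. For a nonlinear link, his expansion of the final estimator also bounds an empirical process over an $L_1$ ball, using symmetrization, contraction and Massart's inequality. WTHZ quote these conclusions as their Theorem 1 and build their Theorems 2 and 3 on it. Our comparison is with this chain of arguments; we have not examined the additional steps in the supplement to WTHZ.

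Related work extends the scope of the method. \citet{GT} consider general doubly robust estimating functions, and \citet{TWT} use the design (\ref{g}) in semi-supervised regression, again through Bregman divergences. \citet{BN} study a different CSTE estimator, with a linear OR model and a separate pair of fits for each basis function. \citet{SRR} and \citet{BWZ} use sample splitting, which also changes the estimator.

Our proof borrows several ideas. Localization by convexity is from \citet{vdG07,vdG08}. The lower bound assumed in Lemma \ref{lem-lasso} is a form of restricted strong convexity \citep{NRWY}, and absorbing its error term into the penalty follows \citet{LW}. Compatibility and entrywise comparison of Gram matrices are standard \citep{BvdG}. The decomposition (\ref{exact}), up to rearrangement, and the use of residual-weighted Gram matrices come from \citet{TanA}.

\section{Methods}\label{sec-methods}

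\subsection{Regularized calibrated estimation}

With $\Psi(u)=\int_0^u\psi(t)\,dt$, define the convex losses
\begin{align*}
L_{CAL}(\gamma)&=\tE\{Te^{-\gamma^\top f}+(1-T)\gamma^\top f\},\\
L_{WL}(\alpha;\gamma)&=\tE[Te^{-\gamma^\top f}\{-Y\alpha^\top g+\Psi(\alpha^\top g)\}].
\end{align*}
For $0<\epsilon<1$, set
\[
\lambda_0=\sqrt{\log\{(1+p)/\epsilon\}/n},\qquad\lambda_1=\sqrt{\log\{(1+q)/\epsilon\}/n}.
\]
Let $\hat\gamma$ minimize $L_{CAL}(\gamma)+A_0\lambda_0\|\gamma_{1:p}\|_1$, and let $\hat\alpha$ minimize $L_{WL}(\alpha;\hat\gamma)+A_1\lambda_1\|\alpha_{1:q}\|_1$. Any measurable choice of minimizers is allowed. The target values $\bar\gamma$ and $\bar\alpha$ minimize $E\{L_{CAL}(\gamma)\}$ and $E\{L_{WL}(\alpha;\bar\gamma)\}$. Let $S_{\bar\gamma}$ and $S_{\bar\alpha}$ be their supports, each with the index $0$ added, and put
\[
s_0=|S_{\bar\gamma}|,\qquad s_1=|S_{\bar\alpha}|,\qquad\rho_n=s_0\lambda_0+s_1\lambda_1 .
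\]

Write $\hat\pi=\pi(X;\hat\gamma)$ and $\hat m_1=m_1(X;\hat\alpha)$. With $M=\tE\{\Pd(Z)\Pd(Z)^\top\}$, the estimator of WTHZ is
\[
\hat\mu^1(z_0;\hat m_1,\hat\pi)=\Pd(z_0)^\top\hat\beta,\qquad
\hat\beta=M^{-1}\tE\{\Pd(Z)\hat\varphi\},\qquad
\hat\varphi=\hat m_1+\frac{T}{\hat\pi}(Y-\hat m_1).
\]
Substituting $(\bar\gamma,\bar\alpha)$ for $(\hat\gamma,\hat\alpha)$ defines $\bar\pi$, $\bar m_1$, $\bar\varphi$, $\bar\beta$ and $\hat\mu^1(z_0;\bar m_1,\bar\pi)$.

\subsection{Model-assisted and doubly robust confidence intervals}

Let $\beta^\circ=\Gamma^{-1}E\{\Pd(Z)\bar\varphi\}$ and
\begin{align*}
J&=\Pd(Z)\{\bar\varphi-\Pd(Z)^\top\beta^\circ\},& U&=\Pd(z_0)^\top\Gamma^{-1}J,& V(z_0)&=E(U^2),\\
\hat J&=\Pd(Z)\{\hat\varphi-\Pd(Z)^\top\hat\beta\},& \hat U&=\Pd(z_0)^\top M^{-1}\hat J,& \hat V(z_0)&=\tE(\hat U^2).
\end{align*}
Then $E(J)=0$, and $\hat V(z_0)$ is the sandwich variance estimator.

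The doubly robust result concerns the \emph{discrete linear design}. In this design $\psi(u)=u$, $Z$ is discrete, the basis $\Pd$ is saturated, and $f=\{1,V^\top,\Phi^\top,(V\otimes\Phi)^\top\}^\top$. The span of $f$ is then closed under multiplication by functions of $Z$, so that
\begin{equation}\label{closed}
\phi_kg_j\in\operatorname{span}(f)\quad\text{for all }j,k.
\end{equation}

The two propositions below use the growth conditions
\begin{equation}\label{growth}
\epsilon/(1+p)\to0,\qquad n^{1/2}\rho_n\lambda_1\to0 .
\end{equation}
These hold in the regime of WTHZ, where $p\to\infty$, $(s_0+s_1)\log q=o(n^{1/2})$ and $\log(1/\epsilon)=O(\log q)$, for example with $\epsilon=1/(1+p)$.

\begin{prop}[Model-assisted confidence intervals]\label{prop1}
Suppose that the conditions of Theorem \ref{th1} and (\ref{growth}) hold, and that $V(z_0)$ is bounded away from zero. If the PS model is correct, then
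\begin{itemize}
\item[(i)] $\{n/V(z_0)\}^{1/2}\{\hat\mu^1(z_0;\hat m_1,\hat\pi)-\Pd(z_0)^\top\beta^*\}\to N(0,1)$ in distribution;
\item[(ii)] $\hat V(z_0)-V(z_0)=o_p(1)$;
\item[(iii)] the interval $\hat\mu^1(z_0;\hat m_1,\hat\pi)\pm z_{\omega/2}\{\hat V(z_0)/n\}^{1/2}$ covers $\Pd(z_0)^\top\beta^*$ with probability tending to $1-\omega$, where $z_{\omega/2}$ is the upper $\omega/2$ standard normal quantile.
\end{itemize}
\end{prop}

\begin{prop}[Doubly robust confidence intervals]\label{prop2}
In the discrete linear design, Proposition \ref{prop1} remains true if either the PS model or the OR model is correct.
\end{prop}

\section{Asymptotic properties}\label{sec-asymptotic}

\subsection{Heuristic discussion}

This subsection is only a guide to the proof. For a coefficient error $b$, consider
\[
N(b)=E\{Te^{-\bar\gamma^\top f}(b^\top g)^2\}+\lambda_0\|b\|_1 .
\]
A sample quadratic form differs from its expectation by a term of order $\lambda_0\|b\|_1^2$. On the unit $L_1$ ball this is at most $\lambda_0\|b\|_1$, the same order as the noise that the lasso penalty already has to dominate. Hence sample quadratic forms can be replaced by population ones at no cost, and conditioning on $X$ shows that all those we need are bounded by a multiple of $N$. The proof is then the chain
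\begin{gather*}
N(\hat\gamma-\bar\gamma)\lesssim s_0\lambda_0^2,\qquad
N(\hat\alpha-\bar\alpha)\lesssim s_1\lambda_0^2+N(\hat\gamma-\bar\gamma),\\
\|\hat\beta-\bar\beta\|\lesssim N(\hat\gamma-\bar\gamma)+N(\hat\alpha-\bar\alpha).
\end{gather*}
Convexity keeps both errors inside the unit ball.

\subsection{Theoretical analysis}

A positive semidefinite matrix $\Sigma$ satisfies the \emph{compatibility condition} with a set $S$ and constants $\nu>0$, $\xi>1$ if
\[
\nu^2\|b_S\|_1^2\le|S|\,b^\top\Sigma b\quad\text{whenever}\quad\|b_{S^c}\|_1\le\xi\|b_S\|_1 .
\]
Let $\Sigma_f=E(Te^{-\bar\gamma^\top f}ff^\top)$ and $\Sigma_g=E(Te^{-\bar\gamma^\top f}gg^\top)$, with sample versions $\tilde\Sigma_f$ and $\tilde\Sigma_g$. The assumptions are those of WTHZ, and the bounds in them hold almost surely.

\medskip\noindent{\bf Assumption 1.}
(i) $\max_j|f_j|\le C_0$.
(ii) $\bar\gamma^\top f\ge B_0$.
(iii) $\Sigma_f$ satisfies the compatibility condition with $(S_{\bar\gamma},\nu_0,\xi_0)$.
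(iv) $s_0\lambda_0\le\eta$.

\medskip\noindent{\bf Assumption 2.}
(i) $\max_j|g_j|\le C_1$.
(ii) $|\bar\alpha^\top g|\le B_1$.
(iii) $\psi'(u)\le\psi'(\tilde u)e^{C_2|u-\tilde u|}$ for all $u,\tilde u$.
(iv) $D_0^2E[\exp\{(Y^1-\bar m_1)^2/D_0^2\}-1\mid X]\le D_1^2$.
(v) $\Sigma_g$ satisfies the compatibility condition with $(S_{\bar\alpha},\nu_1,\xi_1)$.
(vi) $\rho_n\le\eta$.

\medskip
By the \emph{fixed quantities} we mean $K$, $\psi$, bounds on $\|\Gamma^{-1}\|$ and $\|\Pd(z_0)\|$, and the constants in these assumptions other than $\eta$. Here $\|\cdot\|$ is the Euclidean or operator norm. The lower bounds required of $A_0$ and $A_1$ depend only on the fixed quantities. The constants $\eta,M_0,\dots,M_3$ depend on these and on $(A_0,A_1)$, but not on $n,p,q,s_0,s_1$ or $\epsilon$.

\begin{thm}[Nuisance estimators]\label{th1}
Suppose that Assumptions 1 and 2 hold, with $A_0,A_1$ sufficiently large and $\eta$ sufficiently small. There is an event $\Omega$ with $P(\Omega)\ge1-\epsilon/(1+p)$ on which both minimizers exist and
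\begin{align*}
(\hat\gamma-\bar\gamma)^\top\tilde\Sigma_f(\hat\gamma-\bar\gamma)+\lambda_0\|\hat\gamma-\bar\gamma\|_1&\le M_0s_0\lambda_0^2,\\
(\hat\alpha-\bar\alpha)^\top\tilde\Sigma_g(\hat\alpha-\bar\alpha)+\lambda_1\|\hat\alpha-\bar\alpha\|_1&\le M_1(s_0\lambda_0^2+s_1\lambda_1^2).
\end{align*}
\end{thm}

\begin{thm}[Discrete linear design]\label{th2}
Under the conditions of Theorem \ref{th1}, the following hold in the discrete linear design, whether or not either model is correct.
\begin{itemize}
\item[(a)] On $\Omega$, \ $|\hat\mu^1(z_0;\hat m_1,\hat\pi)-\hat\mu^1(z_0;\bar m_1,\bar\pi)|\le M_2\rho_n\lambda_1$.
\item[(b)] $E\{|\hat V(z_0)-V(z_0)|1_\Omega\}\le M_3\rho_n$. In particular, $\hat V(z_0)-V(z_0)=o_p(1)$ on $\Omega$ if $(s_0+s_1)\sqrt{\log(1+q)}=o(n^{1/2})$ and $\log(1/\epsilon)=O\{\log(1+q)\}$.
\end{itemize}
\end{thm}

\begin{thm}[Correct PS model]\label{th3}
Under the conditions of Theorem \ref{th1}, if the PS model is correct, then (a) and (b) hold for a general link $\psi$ and for discrete or continuous $Z$.
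\end{thm}

The numbering agrees with the May 2021 arXiv version of WTHZ, where the probabilities have the form $1-c_0\epsilon$. We have corrected the following misprints in that version.
\begin{itemize}
\item The weighted loss is printed with $\alpha^\top f$ in place of $\alpha^\top g$.
\item The compatibility inequality is garbled, and we use the standard form of \citet{TanA}. Their Assumption 2(v) has $\xi_1>0$, whereas their definition of compatibility requires $\xi_1>1$.
\item Their $\hat V(z_0)$ has an extra factor $1/n$, and their $V(z_0)$ omits the centering by $\Pd(Z)^\top\beta^\circ$. The centering is necessary. With a linear OR model, adding a constant to $Y$ changes the uncentered variance, but changes neither $\hat V(z_0)$ nor the estimation error.
\end{itemize}

\section{Proofs}\label{sec-proofs}

\subsection{Notation and elementary facts}

Positive constants $c,C$ depend only on the fixed quantities, and $C_A$ may also depend on $(A_0,A_1)$. Their values may change between occurrences. Put $\lambda=\lambda_0$ and $s=s_0+s_1$. Since $1+q\le(1+K)(1+p)$ and $n\lambda^2\ge\log2$, we have $\lambda\le\lambda_1\le C\lambda$. Also $\lambda\le s\lambda\le\rho_n\le\eta$. Define
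\[
h=\bar\alpha^\top g,\qquad r=T(Y-\bar m_1),\qquad W=Te^{-\bar\gamma^\top f},\qquad H=1-T/\bar\pi=1-T-W,
\]
so that $0\le W\le C$. For $b\in\mathbb R^{1+q}$, let
\[
Q(b)=b^\top\Sigma_gb=E\{W(b^\top g)^2\},\qquad N(b)=Q(b)+\lambda\|b\|_1 .
\]
Vectors $a\in\mathbb R^{1+p}$ are padded with zeros, so that $a^\top f=a^\top g$ and $Q(a)=a^\top\Sigma_fa$.

The first-order conditions for $\bar\gamma$ and $\bar\alpha$ are
\begin{equation}\label{foc}
E(Hf)=0,\qquad E(Wrg)=0 .
\end{equation}
Differentiation under the expectation is valid because $f,g,W$ are bounded and $r$ is integrable. Assumption 2(iv) and unconfoundedness give $E(r^2\mid T=1,X)\le D_1^2$. Checking the cases $T=0$ and $T=1$ gives the second of the following two facts:
\begin{equation}\label{cond}
E(W|r|\mid X)\le D_1E(W\mid X),\qquad |H|=H+2W .
\end{equation}

Suppose that the PS model is correct, with true value $\gamma^*$. Then $E(H\mid X)=1-\pi^*/\bar\pi$ has the same sign as $(\bar\gamma-\gamma^*)^\top f$, and their product has mean zero by (\ref{foc}). Hence $\bar\pi=\pi^*$ and $E(H\mid X)=0$. In the same way, if the OR model is correct with true value $\alpha^*$, then $E(Wr\mid X)=E(W\mid X)(m_1^*-\bar m_1)$ has the same sign as $(\alpha^*-\bar\alpha)^\top g$, and (\ref{foc}) gives $\bar m_1=m_1^*$.

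Finally, Assumption 2(iii) says that $\log\psi'$ is Lipschitz. On bounded intervals, $\psi'$ is therefore Lipschitz and bounded away from zero and infinity. For $|u|,|v|\le C_1$, Taylor's formula gives
\begin{equation}\label{taylor}
\begin{gathered}
e^{-u}\ge c,\qquad|e^{-u}-1|\le C|u|,\qquad cu^2\le e^{-u}-1+u\le Cu^2,\\
\Psi(h+v)-\Psi(h)-\psi(h)v\ge cv^2,\\
|\psi(h+v)-\psi(h)|\le C|v|,\qquad|\psi(h+v)-\psi(h)-\psi'(h)v|\le Cv^2 .
\end{gathered}
\end{equation}
These bounds apply to $u=a^\top f$ and $v=b^\top g$ whenever $\|a\|_1,\|b\|_1\le1$.

\subsection{Two lemmas}

We use Hoeffding's inequality in the following form \citep[Theorem 2.6.2 and Lemma 2.6.8]{Ver}. If $E\exp(R^2/\sigma^2)\le2$, then the average of $n$ independent copies of $R$ satisfies $P\{|(\tE-E)R|>t\}\le2\exp(-c_*nt^2/\sigma^2)$ for all $t>0$, where $c_*>0$ is universal.

\begin{lem}\label{lem-event}
There is an event $\Omega$ with $P(\Omega)\ge1-\epsilon/(1+p)$ on which
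\begin{equation}\label{dev}
|(\tE-E)\{\zeta\,(b^\top g)(b'^\top g)\}|\le C\lambda\|b\|_1\|b'\|_1
\end{equation}
for all $b,b'\in\mathbb R^{1+q}$ and all $\zeta\in\{1,\ W,\ H,\ Wr,\ W|r|,\ H\psi'(h),\ \bar\varphi\}$.
\end{lem}

\begin{proof}
By bilinearity it suffices to bound $|(\tE-E)(\zeta g_jg_k)|$ for $0\le j,k\le q$. Each of these $7(1+q)^2$ variables satisfies $|\zeta g_jg_k|\le C(1+|r|)$. By Assumption 2(iv) and Jensen's inequality, Hoeffding's inequality applies to all of them with a common $\sigma\le C$.

Let $x=\epsilon/(1+p)=e^{-n\lambda^2}\le1/2$, and note that $1+q\le(1+K)/x$. The probability that some deviation exceeds $t\lambda$ is at most $14(1+K)^2x^{c_*t^2/\sigma^2-2}$. This is at most $x$ when $t$ is a sufficiently large constant.
\end{proof}

In (\ref{dev}), $E$ acts with $b$ and $b'$ held fixed. The bound holds for all of them simultaneously, so data-dependent vectors may be substituted. Taking $b'$ to be a coordinate vector allows the factor $b'^\top g$ to be $1$ or any $\phi_k$.

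For $v=b^\top g$ with $\|b\|_1\le1$, we have $\|b\|_1^2\le\|b\|_1$. Thus (\ref{dev}) and (\ref{cond}) give, on $\Omega$,
\begin{equation}\label{quad}
\tE(Wv^2)\ge Q(b)-C\lambda\|b\|_1,\qquad\tE\{W(1+|r|)v^2\}\le CN(b).
\end{equation}
If the PS model is correct, then $E(Hv^2)=0$, and therefore also
\begin{equation}\label{absH}
\tE(|H|v^2)=\tE(Hv^2)+2\tE(Wv^2)\le CN(b).
\end{equation}
Inequality (\ref{absH}) bounds the error over all units, treated or not, and takes the place of the empirical process argument for nonlinear links.

\begin{lem}\label{lem-lasso}
Let $L:\mathbb R^{1+d}\to\mathbb R$ be convex. Let $\bar\theta$ vanish outside a set $S$ containing $0$, and let $\Sigma$ satisfy the compatibility condition with $(S,\nu,\xi)$. Suppose that, for some $\kappa,\lambda>0$ and $B,\delta\ge0$,
\[
L(\bar\theta+b)-L(\bar\theta)\ge2\kappa\,b^\top\Sigma b-B\lambda\|b\|_1-\delta\qquad\text{whenever }\|b\|_1\le1 .
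\]
Suppose also that
\[
A\ge(B+\kappa)\frac{\xi+1}{\xi-1},\qquad\Delta:=\frac{\delta}{\kappa}+\frac{A^2|S|\lambda^2}{\kappa^2\nu^2}<\lambda .
\]
Then $L(\theta)+A\lambda\|\theta_{1:d}\|_1$ has a minimizer. For every minimizer $\hat\theta$, the error $b=\hat\theta-\bar\theta$ satisfies $\|b\|_1<1$ and $b^\top\Sigma b+\lambda\|b\|_1\le\Delta$.
\end{lem}

\begin{proof}
Every $b$ satisfies
\[
\|b_S\|_1\le\frac{\|b\|_1}{1+\xi}+\frac{(|S|\,b^\top\Sigma b)^{1/2}}{\nu}.
\]
Indeed, the first term suffices if $\|b_{S^c}\|_1>\xi\|b_S\|_1$, and the second suffices otherwise. It follows that
\begin{align*}
A\lambda\{\|(\bar\theta+b)_{1:d}\|_1-\|\bar\theta_{1:d}\|_1\}
&\ge A\lambda(\|b\|_1-2\|b_S\|_1)\\
&\ge(B+\kappa)\lambda\|b\|_1-\kappa\,b^\top\Sigma b-\frac{A^2|S|\lambda^2}{\kappa\nu^2},
\end{align*}
where the last step uses $2xy\le\kappa x^2+y^2/\kappa$. Let $F(b)$ be the penalized objective at $\bar\theta+b$ minus its value at $\bar\theta$. Adding the hypothesis on $L$ gives
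\[
F(b)\ge\kappa(b^\top\Sigma b+\lambda\|b\|_1-\Delta)\qquad\text{for }\|b\|_1\le1 .
\]
Since $\Delta<\lambda$, $F$ is positive on the sphere $\|b\|_1=1$. Since $F$ is convex and $F(0)=0$, it is also positive outside the sphere. So $F$ attains its minimum, and every minimizer lies in the open ball and has $F(b)\le0$. The last display now gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

We work on $\Omega$, and write $\hat a=\hat\gamma-\bar\gamma$, $\hat b=\hat\alpha-\bar\alpha$, $\hat u=\hat a^\top f$ and $\hat v=\hat b^\top g$.

\medskip\noindent\emph{The PS fit.} Let $u=a^\top f$ with $\|a\|_1\le1$. By (\ref{foc}) and (\ref{dev}), $|\tE(Hu)|\le C\lambda\|a\|_1$. Hence, by (\ref{taylor}) and (\ref{quad}),
\[
L_{CAL}(\bar\gamma+a)-L_{CAL}(\bar\gamma)=\tE(Hu)+\tE\{W(e^{-u}-1+u)\}\ge cQ(a)-C\lambda\|a\|_1 .
\]
Apply Lemma \ref{lem-lasso} with $\Sigma=\Sigma_f$, $A=A_0$ and $\delta=0$. Its condition $\Delta<\lambda$ holds when $\eta$ is small, because $\Delta\le C_As_0\lambda^2\le C_A\eta\lambda$. We obtain
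\begin{equation}\label{ratea}
\|\hat a\|_1<1,\qquad N(\hat a)\le C_As_0\lambda^2 .
\end{equation}

\noindent\emph{The OR fit.} Let $v=b^\top g$ with $\|b\|_1\le1$. By (\ref{foc}) and (\ref{dev}), $|\tE(Wrv)|\le C\lambda\|b\|_1$. For any $t>0$,
\begin{align*}
L_{WL}(\bar\alpha+b;\hat\gamma)-L_{WL}(\bar\alpha;\hat\gamma)
&=\tE[We^{-\hat u}\{\Psi(h+v)-\Psi(h)-\psi(h)v-rv\}]\\
&\ge c\tE(Wv^2)-\tE(Wrv)-C\tE(W|r|\,|\hat uv|)\\
&\ge cQ(b)-C\lambda\|b\|_1-C\{tN(b)+N(\hat a)/t\}.
\end{align*}
The first inequality uses (\ref{taylor}). The second uses $|\hat uv|\le tv^2+\hat u^2/t$ and (\ref{quad}). Choose the constant $t$ so that $Ct\le c/2$. After renaming constants, the right side is at least
\[
cQ(b)-C\lambda\|b\|_1-CN(\hat a).
\]
These constants do not involve $(A_0,A_1)$, since we have used only $\|\hat a\|_1<1$.

Apply Lemma \ref{lem-lasso} with $\Sigma=\Sigma_g$, $A=A_1\lambda_1/\lambda\in[A_1,CA_1]$ and $\delta=CN(\hat a)$. By (\ref{ratea}), $\Delta\le C_As\lambda^2$, which is less than $\lambda$ when $\eta$ is small. Thus
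\begin{equation}\label{rateb}
\|\hat b\|_1<1,\qquad N(\hat b)\le C_As\lambda^2 .
\end{equation}
Theorem \ref{th1} follows from (\ref{ratea}), (\ref{rateb}), the second bound in (\ref{quad}), and $\lambda\le\lambda_1\le C\lambda$.\qed

\subsection{Proof of Theorems \ref{th2} and \ref{th3}}

\emph{Part (a).} We continue to work on $\Omega$. Put $\hat d=\hat m_1-\bar m_1=\psi(h+\hat v)-\psi(h)$. Since $T/\hat\pi=T+We^{-\hat u}$,
\begin{equation}\label{exact}
\hat\varphi-\bar\varphi=H\hat d+W(e^{-\hat u}-1)(r-\hat d).
\end{equation}
Separating the linear terms gives $\hat\varphi-\bar\varphi=H\psi'(h)\hat v-Wr\hat u+R_1+R_2$, where
\[
R_1=H\{\hat d-\psi'(h)\hat v\},\qquad R_2=Wr(e^{-\hat u}-1+\hat u)-W(e^{-\hat u}-1)\hat d .
\]
Fix $k\in\{0,\dots,K\}$, and recall that $|\phi_k|\le C_1$. We multiply each of the four terms by $\phi_k$ and average.
\begin{itemize}
\item We have $E\{H\psi'(h)\phi_kg\}=0$. In Theorem \ref{th3} this follows from $E(H\mid X)=0$. In Theorem \ref{th2} it follows from $\psi'=1$, (\ref{closed}) and (\ref{foc}). By (\ref{dev}), $|\tE\{\phi_kH\psi'(h)\hat v\}|\le C\lambda\|\hat b\|_1$.
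\item We have $E(Wr\phi_kf)=0$ by (\ref{foc}), because each $\phi_kf_j$ is a coordinate of $g$. By (\ref{dev}), $|\tE(\phi_kWr\hat u)|\le C\lambda\|\hat a\|_1$.
\item In Theorem \ref{th2}, $R_1=0$. In Theorem \ref{th3}, $|R_1|\le C|H|\hat v^2$ by (\ref{taylor}), so $\tE|\phi_kR_1|\le CN(\hat b)$ by (\ref{absH}).
\item By (\ref{taylor}), $|R_2|\le CW(1+|r|)(\hat u^2+\hat v^2)$. So $\tE|\phi_kR_2|\le C\{N(\hat a)+N(\hat b)\}$ by (\ref{quad}).
\end{itemize}
Adding these bounds and using (\ref{ratea}) and (\ref{rateb}), we get
\[
|\tE\{\phi_k(\hat\varphi-\bar\varphi)\}|\le C\{N(\hat a)+N(\hat b)\}\le C_As\lambda^2 .
\]
The case $k=0$ is the remaining assertion of Theorem 1 in WTHZ.

Next, (\ref{dev}) with $\zeta=1$ gives $\|M-\Gamma\|\le C\lambda$. For small $\eta$, the matrix $M$ is therefore invertible, with $\|M^{-1}\|\le C$ and $\|M^{-1}-\Gamma^{-1}\|\le C\lambda$. Consequently
\begin{equation}\label{beta}
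\|\hat\beta-\bar\beta\|=\|M^{-1}\tE\{\Pd(Z)(\hat\varphi-\bar\varphi)\}\|\le C_As\lambda^2\le C_A\rho_n\lambda_1,
\end{equation}
which proves (a).

\medskip\noindent\emph{Part (b).} We have $\|\beta^\circ\|\le C$, and hence $\|J\|+|U|\le C(1+|r|)$. Since $E(J)=0$, (\ref{dev}) with $\zeta=\bar\varphi$ and $\zeta=1$ gives $\|\tE(J)\|\le C\lambda$ on $\Omega$. The identity $\bar\beta-\beta^\circ=M^{-1}\tE(J)$ and (\ref{beta}) then give $\|\hat\beta-\beta^\circ\|\le C_As\lambda$.

By (\ref{ratea}) and (\ref{rateb}), $|\hat u|+|\hat v|\le C_As\lambda$. So (\ref{exact}) and (\ref{taylor}) give $|\hat\varphi-\bar\varphi|\le C_As\lambda(1+|r|)$. Together with the bounds on $M^{-1}$, these show that on $\Omega$, at every observation,
\[
|\hat U-U|\le C_As\lambda(1+|r|),\qquad\text{and hence}\qquad|\hat U^2-U^2|\le C_As\lambda(1+|r|)^2 .
\]
Since $E(r^4)\le C$ by Assumption 2(iv), and $n^{-1/2}\le C\lambda$,
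\[
E\{|\hat V(z_0)-V(z_0)|1_\Omega\}\le C_As\lambda\,E\{(1+|r|)^2\}+\{E(U^4)/n\}^{1/2}\le C_A\rho_n .
\]
The growth conditions in (b) imply $\rho_n\to0$, and Markov's inequality completes the proof.\qed

\subsection{Proof of Propositions \ref{prop1} and \ref{prop2}}

A correct PS model gives $\bar\pi=\pi^*$, and a correct OR model gives $\bar m_1=m_1^*$. In either case
\[
E(\bar\varphi\mid X)-m_1^*=(\pi^*/\bar\pi-1)(m_1^*-\bar m_1)=0 .
\]
By unconfoundedness $E(m_1^*\mid Z)=\mu^1(Z)$, so $\beta^\circ=\beta^*$. Therefore, on $\Omega$,
\[
\hat\mu^1(z_0;\hat m_1,\hat\pi)-\Pd(z_0)^\top\beta^*-\tE(U)
=\Pd(z_0)^\top\{\hat\beta-\bar\beta+(M^{-1}-\Gamma^{-1})\tE(J)\},
\]
and the right side is at most $C_A\rho_n\lambda_1$ in absolute value. Under (\ref{growth}) this is $o(n^{-1/2})$, and $P(\Omega)\to1$.

Since $E(U)=0$, $E(U^4)\le C$ and $V(z_0)$ is bounded away from zero, Lyapunov's central limit theorem gives (i). As $n\lambda_1^2\ge\log2$, (\ref{growth}) also implies $\rho_n\to0$, so (ii) follows from part (b) of Theorems \ref{th2} and \ref{th3}. Slutsky's lemma gives (iii).\qed

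\section{Discussion}\label{sec-discussion}

We have proved the model-assisted and doubly robust results of WTHZ by a single argument. After Lemma \ref{lem-event}, the derivation of the nuisance rates and of the expansion is deterministic. The two theorems differ only in why the term $H\psi'(h)\hat v$ is centered and in whether $R_1$ is present.

The simplification has a cost in the constants. Because the penalty absorbs the deviations of the Gram matrices, we need $A_0$ and $A_1$ to be sufficiently large. This is what WTHZ assume, but we do not recover the explicit thresholds of \citet{TanA}, such as $A_0>(\xi_0+1)/(\xi_0-1)$ in his normalization. Like WTHZ, we keep the number of basis functions fixed. Allowing $K$ to grow would require tracking the dependence of the constants on the basis, which we leave for future work.

\end{document}
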